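\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{times,amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bT}{\boldsymbol{\Theta}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\head}[1]{\par\smallskip\noindent\textit{\textbf{#1}}: }
\newcommand{\pf}{\par\noindent\textbf{Proof}: }
\newcommand{\done}{\hfill$\square$\par}

\title{\LARGE\bf Online Adaptive Identification of Switched Affine Systems Without the Switching Signal Using an Event-Triggered Two-Tier Filter with Fixed Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
An online identifier is developed for continuous-time switched affine systems whose switching signal is never measured. It uses the state, the input and a bound $M$ on the number of subsystems. It needs no state derivative and no dwell time, and its memory does not grow with time. Each update globally minimizes a polynomial of fixed size. For noise-free data, the identifier recovers a subsystem from every initial estimate if and only if the data determine that subsystem, and convergence is then exponential at an assigned rate. Intermittent initial excitation (IIE) of order $M$ is sufficient, even if no single activation is exciting; order $M-1$ is not. Under noise of known bound $\eps$, with bounded signals, a known parameter bound and $M$ distinct subsystems that are IIE of order $M$, the ultimate error is $O(\nu\eps)$. Here $\nu$ is an unknown bound on the average rate of switching and of signal variation. This order cannot be improved in general, even when the switching signal is measured. Finally, no smooth finite-dimensional filter has the noise-free property.
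\end{abstract}

\section{INTRODUCTION}
A switched system evolves according to one of finitely many subsystems, and a switching signal decides which one is in force \cite{liberzon}. Adaptive identification seeks the parameters of all subsystems while the plant is running. When switching is caused by faults, contacts or load changes, the identifier is usually not told when it happens or which subsystem takes over.

For a measured switching signal, persistent excitation can be avoided by storing data for each subsystem \cite{kersting}. Patel, Basu Roy and Bhasin \cite{patel} store filter states instead. Their Theorem 1 gives uniform stability, and delayed global exponential convergence under intermittent initial excitation (IIE), a condition that adds up the excitation of all activations of a subsystem. For unknown switching instants, Glushchenko and Lastochkin \cite{gl} track the active parameter, given a minimum dwell time and an exciting regressor between every two switches. Saoud, Johnson and Sanfelice \cite[Theorem 2]{saoud} track it in finite time, given persistent excitation and a dwell time longer than two excitation windows. The observer in \cite{sereno} also combines a dwell time with excitation on a window. Other continuous-time methods use a data stack for each recognized mode \cite{du}, batch optimization \cite{mejari}, or samples of the state derivative \cite{iwasaki}. In discrete time, the switching sequence can be eliminated by multiplying the residuals of all subsystems \cite{vidal,lbv}, and sufficient conditions for uniqueness are given in \cite{mu}. Each of these results has at least one of three limitations: (i) the switching signal is measured; (ii) individual activations must be long and exciting; (iii) recorded data, derivatives or a discrete-time model are needed.

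The obstacle in continuous time is that a filter which removes the derivative also blends the subsystems, and the product of residuals does not vanish on a blend. This work handles it with a first layer that cuts the trajectory into segments and fits a surrogate for the derivative on each. A segment may contain switches, and its fit need not be a true subsystem. A second layer accumulates moments of the surrogate, from which the parameters are computed. The results are as follows.
\begin{itemize}
\item Theorem 1 removes the measured switching signal from \cite[Theorem 1]{patel}. Without noise, exponential convergence holds under a condition that is necessary and sufficient, and IIE of order $M$ implies it. For a measured switching signal the order drops to one, which is the condition of \cite{patel} (Corollary 1).
\item Theorem 2 bounds the ultimate error under bounded noise by $O(\nu\eps)$, for bounded signals and parameters and distinct subsystems that are IIE of order $M$. Theorem 3 gives a matching lower bound for scalar two-mode plants.
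\item Theorem 4 shows that no continuously differentiable finite-dimensional filter can achieve Theorem 1.
\end{itemize}
The price is a larger memory than in \cite{patel} and a nonconvex minimization at each update (Remark 5).

Several ingredients are borrowed. IIE and the two layers with memory come from \cite{patel}, and the product cost from \cite{vidal,lbv}. Resetting on a nonzero residual appears in \cite{gl}. IIE of higher order is a continuous-time form of the partition condition in \cite[Assumption 1]{mu}. The segmentation under noise is a swinging-door rule \cite{bristol}, used here much like a taut string \cite{dk}. The proof of Theorem 4 is in the spirit of the bang-bang theorem of \cite{krener}.

\textit{Notations}: $\|\cdot\|$ is the Euclidean or Frobenius norm, $|\cdot|_\infty$ the maximum norm, $Q^\dagger$ the pseudoinverse, and $\Var_I f$ the total variation of $f$ on $I$. A \emph{list} $\bP=(P_1,\dots,P_M)$ is an $M$-tuple of matrices, with $\|\bP\|=\max_j\|P_j\|$. The distance up to relabelling is $d(\bP,\bP')=\min_\pi\max_j\|P_{\pi(j)}-P'_j\|$, where $\pi$ runs over permutations. A list is \emph{$\alpha$-separated} if its entries are pairwise at least $\alpha>0$ apart.

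\section{PROBLEM FORMULATION AND PRELIMINARIES}
\subsection{System description}
The plant and its measurement are, for $t\ge0$,
\begin{equation}\label{plant}
\dot x=A_{\sigma(t)}x+B_{\sigma(t)}u+\delta,\qquad y=x+w,
\end{equation}
with $x\in\R^n$ and a measurable, locally bounded input $u\in\R^m$. A constant input component accounts for affine terms. The signal $\sigma$ takes values in $\mathbf S=\{1,\dots,M\}$, is right-continuous, and has a finite number $K(t)$ of switches in $(0,t]$. Some subsystems may never be active. The disturbance $\delta$ is measurable, the noise $w$ is continuous, and
\[
|\delta(t)|_\infty\le\eps,\qquad |w(t)|_\infty\le\eps
\]
for a known $\eps\in[0,1]$. The plant of \cite{patel} is the case $\eps=0$.

Put $p=n+m$, $\Theta_i=[A_i\ B_i]\in\R^{n\times p}$, $\bT=(\Theta_1,\dots,\Theta_M)$, $z=(x,u)$, $\bar z=(y,u)$ and $\varphi=\Theta_\sigma z$. Then $\dot x=\varphi+\delta$.

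\subsection{Identification Objective}
From $y$ and $u$ alone, generate $\hat\bT=(\hat\Theta_1,\dots,\hat\Theta_M)$ so that each $\Theta_i$ is approached by one of the $\hat\Theta_j$. Since $\sigma$ is hidden, the labels themselves cannot be recovered.

\subsection{Preliminary Definitions}
Let $\mathfrak I_i(t)$ be $1$ if $\sigma(t)=i$ and $0$ otherwise.

\head{Definition 1} Subsystem $i$ is \emph{IIE of order $r$} ($r$-IIE) on $[0,T]$, with degree $\gamma>0$, if
\begin{equation}\label{iie}
\int_0^T\mathfrak I_i(t)\prod_{j=1}^r\big(c_j^\top z(t)\big)^2dt\ge\gamma
\end{equation}
for all unit vectors $c_1,\dots,c_r\in\R^p$.

\head{Definition 2} Let $\eps=0$ and $0<T\le\infty$. A list $\bP$ \emph{explains the data up to $T$} if $\dot x=P_{\sigma'}z$ a.e.\ on $[0,T)$ for some measurable $\sigma'$ with values in $\mathbf S$. The matrix $\Theta_i$ is \emph{determined at $T$} if it is an entry of every such list.

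\head{Remark 1} By compactness, \eqref{iie} holds for some $\gamma>0$ exactly when no union of $r$ hyperplanes through the origin contains $z(t)$ for almost all active $t\le T$. In particular, every order holds if $z$ is analytic, with linearly independent components, on some active subinterval, however short. Along a given trajectory, order one is equivalent to Assumption 1 of \cite{patel}. Indeed, the filtered regressor there is a first-order filter of the regressor, started at zero and run in the active time of the subsystem. It annihilates a fixed vector identically if and only if the regressor does so a.e.

\head{Remark 2} If $u$ is piecewise analytic, $\sigma'$ in Definition 2 can be taken piecewise constant. On an open interval where $u$ is analytic and $\sigma$ is constant, the function $\prod_j\|\dot x-P_jz\|^2$ vanishes and has analytic factors, so one factor vanishes throughout. Thus an undetermined $\Theta_i$ is missing from another plant of the form \eqref{plant} with the same data, and no method can tell the two plants apart.

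\head{Example 1} Let $n=m=1$, $M\ge2$, $\eps=0$, $\Theta_i=(-i,1)$ and $x(0)=1$. Cycle through the pairs $(i,j)\in\mathbf S^2$, with $i$ changing at every step. Spend one time unit on each pair, with $\sigma=i$ and $u=(j-i)x$. Subsystem $i$ sees $M$ distinct regressor lines, so it is $(M-1)$-IIE. However,
\[
\dot x=(j-2i)x=-jx+2u,
\]
so the list $P_j=(-j,2)$ explains all the data and no $\Theta_i$ is determined. If $j$ runs up to $M+1$ instead, every subsystem is $M$-IIE. The regressor still has rank one on each activation, so the hypotheses of \cite{gl} and \cite[Theorem 2]{saoud} fail, while Theorem 1 below applies. A related discrete-time ambiguity for $M=2$ is \cite[Example 1]{mu}.

\section{SWITCHED ADAPTIVE ESTIMATOR DESIGN}
The design constants are $\Delta\in(0,1]$ and $\beta,\lambda>0$. The estimator generates its own reset instants $0=\tau_0<\tau_1<\cdots$, with $\ell_k=\tau_{k+1}-\tau_k\le\Delta$. A filter value at the end of a segment always means the value before the reset.

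\subsection{First Layer Filters}
Starting from $\tau_k$, let
\begin{equation}\label{first}
\dot N=\bar z,\quad N(\tau_k)=0,\qquad g(t)=y(t)-y(\tau_k).
\end{equation}
When the segment ends, the layer returns $F_k\in\R^{n\times p}$ and $f_k\in\R^n$. They define, in hindsight, the surrogate
\begin{equation}\label{sur}
v(t)=F_k\bar z(t)+f_k,\qquad t\in[\tau_k,\tau_{k+1}).
\end{equation}

\emph{Reset rule for $\eps=0$.} Integrate $\dot Q=NN^\top$, $\dot G=gN^\top$ and $\dot q=\|g\|^2$ from zero at $\tau_k$. The least-squares residual is
\[
\rho(t)=q-\operatorname{tr}(GQ^\dagger G^\top)=\min_F\int_{\tau_k}^t\|g-FN\|^2ds .
\]
Reset when $\rho$ leaves zero, or after time $\Delta$:
\begin{equation}\label{exact}
\begin{gathered}
\tau_{k+1}=\sup\{t\in[\tau_k,\tau_k+\Delta]:\rho(t)=0\},\\
F_k=(GQ^\dagger)(\tau_{k+1}),\qquad f_k=0.
\end{gathered}
\end{equation}

\head{Lemma 1} If $\eps=0$, then $\tau_k$ increases strictly to infinity and $v=\dot x$ a.e.
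\pf Let $t'\in(\tau_k,\infty]$ be the first switching instant after $\tau_k$. On $[\tau_k,t')$ we have $g=\Theta_{\sigma(\tau_k)}N$, so $\tau_{k+1}\ge\min\{t',\tau_k+\Delta\}$. Since switching instants do not accumulate, neither do the resets.

For $\tau_k<t<\tau_{k+1}$, the sets $\{F:g=FN\text{ on }[\tau_k,t]\}$ are nonempty affine subspaces that decrease with $t$. Their dimension is eventually constant, so they have a common element. Hence $\rho(\tau_{k+1})=0$, and the least-squares solution satisfies $g=F_kN$ on the whole segment. Differentiation gives $\dot x=F_kz$ a.e. \done

\head{Remark 3} Rule \eqref{exact} is not a switch detector. In Example 1, two successive activations with different regressor lines are fitted by a single matrix, which need not be any $\Theta_i$. Lemma 1 holds regardless.

\smallskip
\emph{Reset rule for $\eps>0$.} Let $D(t)$ be the set of $f\in\R^n$ with
\[
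|g(s)-(s-\tau_k)f|_\infty\le4\eps\quad\text{for all }s\in[\tau_k,t].
\]
For $t>\tau_k$ this is a compact, possibly empty, box. It is described by $2n$ running extrema of the quotients $(g_l(s)\pm4\eps)/(s-\tau_k)$. Reset when the box becomes empty, or after time $\Delta$:
\begin{equation}\label{door}
\begin{gathered}
\tau_{k+1}=\sup\{t\in[\tau_k,\tau_k+\Delta]:D(t)\ne\emptyset\},\\
F_k=0,\qquad f_k=\big(y(\tau_{k+1})-y(\tau_k)\big)/\ell_k.
\end{gathered}
\end{equation}

\head{Assumption 1} (Used only for $\eps>0$.) The input is right-continuous, and there are $R,Z>0$ and $\nu\ge1$ such that $\|\bT\|\le R$ and, for all $t\ge0$,
\begin{equation}\label{act}
\|z(t)\|\le Z,\qquad K(t)+\Var_{[0,t]}z\le\nu(1+t).
\end{equation}
The estimator knows $R$, but not $Z$ or $\nu$.

Condition \eqref{act} allows arbitrarily short activations. Below, $C$ denotes constants that depend only on $n,m,M,R,Z,\Delta,\beta$.

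\head{Lemma 2} If $\eps>0$ and Assumption 1 holds, then $\tau_k$ increases strictly to infinity and, for all $t\ge0$,
\begin{gather}
\|v(t)\|\le C,\qquad \Var_{[0,t]}v\le C\nu(1+t),\label{vbound}\\
|E(t)|_\infty\le10\eps,\qquad E(t)\triangleq\int_0^t(v-\dot x)\,ds.\label{Ebound}
\end{gather}
\pf The signal $\varphi$ is right-continuous, $\|\varphi\|\le RZ$, and
\begin{equation}\label{phivar}
\Var_{[0,t]}\varphi\le R\Var_{[0,t]}z+2RZK(t)\le C\nu(1+t).
\end{equation}
Since $\Delta\le1$, equation \eqref{plant} gives, for $s\in[\tau_k,\tau_k+\Delta]$,
\begin{equation}\label{three}
\Big|y(s)-y(\tau_k)-\int_{\tau_k}^s\varphi\Big|_\infty\le3\eps .
\end{equation}
So $0\in D(t)$ as long as $RZ(t-\tau_k)\le\eps$, and $\ell_k\ge\min\{\Delta,\eps/(RZ)\}$. This proves the claim on $\tau_k$. It also gives $|f_k|_\infty\le RZ+3\eps/\ell_k\le C$.

Let $V_k=\Var_{[\tau_k,\tau_{k+1}]}\varphi$. We claim that
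\begin{equation}\label{pay}
\eps/\ell_k\le V_k+\ell_k/\Delta^2 .
\end{equation}
If $\ell_k=\Delta$, this follows from $\eps\le1$. Suppose that $\ell_k<\Delta$ and $V_k\ell_k<\eps$. By right-continuity, some $t\in(\tau_{k+1},\tau_k+\Delta]$ satisfies
\[
(t-\tau_k)\sup_{s\in[\tau_k,t]}\|\varphi(s)-\varphi(\tau_k)\|\le\eps .
\]
Then $\varphi(\tau_k)\in D(t)$ by \eqref{three}, which contradicts \eqref{door}. This proves \eqref{pay}.

From \eqref{three} and \eqref{pay},
\[
|f_k-\varphi(\tau_k)|_\infty\le V_k+3\eps/\ell_k\le4V_k+3\ell_k/\Delta^2 .
\]
Compare $f_{k+1}-f_k$ with $\varphi(\tau_{k+1})-\varphi(\tau_k)$ and sum over the jumps of $v$ in $[0,t]$. All segments involved lie in $[0,t+1]$, so
\[
\Var_{[0,t]}v\le\sqrt n\,\big(9\Var_{[0,t+1]}\varphi+6(t+1)/\Delta^2\big).
\]
With \eqref{phivar}, this proves \eqref{vbound}.

The boxes $D(t)$, $\tau_k<t<\tau_{k+1}$, are nonempty, compact and nested. They have a common point $f$, and $f\in D(\tau_{k+1})$ by continuity of $y$. Hence $\ell_k|f_k-f|_\infty\le4\eps$. The function $\hat y(t)=y(0)+\int_0^tv$ equals $y$ at every $\tau_k$, so $|\hat y-y|_\infty\le8\eps$ on every segment. Finally $E=\hat y-y+w-w(0)$, which gives \eqref{Ebound}. \done

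The surrogate can be wrong by an amount of order one near a switch. The next lemma shows that its smooth nonlinear integrals are nevertheless accurate to first order in $\eps$. Fix a closed ball in $\R^p\times\R^n$, centred at zero and of radius $C$, that contains all values of $(\bar z,v)$, $(z,v)$ and $(z,\varphi)$.

\head{Lemma 3} Under the hypotheses of Lemma 2, let $\psi$ be a $C^2$ function whose first and second partial derivatives are bounded by $L$ on this ball. Then, for all $t\ge0$,
\[
\Big|\int_0^t\big[\psi(\bar z,v)-\psi(z,\varphi)\big]ds\Big|\le CL\,\nu\eps\,(1+t).
\]
\pf Replacing $\bar z$ by $z$ changes the integral by at most $CL\eps t$. Since $v-\varphi=\dot E+\delta$ a.e.,
\begin{gather*}
\psi(z,v)-\psi(z,\varphi)=\chi^\top(\dot E+\delta),\\
\chi=\int_0^1\nabla_v\psi\big(z,\varphi+\theta(v-\varphi)\big)d\theta .
\end{gather*}
We have $\|\chi\|\le CL$, so the term with $\delta$ contributes at most $CL\eps t$. Also, $\chi$ is a $CL$-Lipschitz function of $(z,\varphi,v)$. By \eqref{act}, \eqref{vbound} and \eqref{phivar}, $\Var_{[0,t]}\chi\le CL\nu(1+t)$. Integration by parts gives
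\[
\Big|\int_0^t\chi^\top\dot E\,ds\Big|\le\sup\|E\|\,\big(\sup\|\chi\|+\Var_{[0,t]}\chi\big),
\]
and \eqref{Ebound} completes the proof. \done

\subsection{Second Layer Filters}
Let $\mathsf m(z)$ collect the monomials in $z$ of degree at most $2M$. On each segment run
\begin{equation}\label{second}
\dot H=e^{-\beta t}\mathsf m(\bar z),\qquad H(\tau_k)=0.
\end{equation}
Let $\mathsf n(z,v)$ collect the monomials in $(z,v)$ of degree exactly $2M$. At time $\tau_{k+1}$, compute the matrix $W_k$ defined by the polynomial identity $\mathsf n(z,F_kz+f_k)=W_k\mathsf m(z)$. Then update the memory:
\begin{equation}\label{mem}
\Sigma_{k+1}=\Sigma_k+W_kH(\tau_{k+1}),\qquad\Sigma_0=0.
\end{equation}
Thus $\Sigma_k=\int_0^{\tau_k}e^{-\beta t}\mathsf n(\bar z,v)\,dt$, although $v$ was never available in real time. Define
\begin{equation}\label{cost}
\begin{gathered}
\psi_\bP(z,v)=\prod_{j=1}^M\|v-P_jz\|^2,\\
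J_k(\bP)=\int_0^{\tau_k}e^{-\beta t}\psi_\bP(\bar z,v)\,dt .
\end{gathered}
\end{equation}
Since $\psi_\bP$ is homogeneous of degree $2M$ in $(z,v)$, the coefficients of the polynomial $J_k$ are fixed linear functions of $\Sigma_k$. The weight $e^{-\beta t}$ keeps noise from accumulating after the excitation has ended.

\head{Lemma 4} If subsystem $i$ is $M$-IIE on $[0,T]$ with degree $\gamma$, then every list $\bP$ satisfies
\[
\int_0^T\mathfrak I_i\,\psi_\bP(z,\varphi)\,dt\ge\gamma\prod_{j=1}^M\|\Theta_i-P_j\|^2 .
\]
\pf Let $c_{jl}^\top$ be row $l$ of $\Theta_i-P_j$. When $\sigma=i$,
\[
\psi_\bP(z,\varphi)=\sum_{l_1,\dots,l_M}\ \prod_{j}(c_{jl_j}^\top z)^2 .
\]
By \eqref{iie} and homogeneity, each term contributes at least $\gamma\prod_j\|c_{jl_j}\|^2$. These bounds add up to the stated product. \done

\subsection{Parameter Estimation Design Without the Switching Signal}
Let $\mathcal B$ be the set of all lists if $\eps=0$, and $\{\bP:\|\bP\|\le R\}$ if $\eps>0$. Choose any $\bP^0=\hat\bT(0)\in\mathcal B$. At each $\tau_k$, $k\ge1$, a target $\bP^k$ is formed in two steps.

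\emph{Selection.} Among the minimizers of $J_k$ on $\mathcal B$, take one that is nearest to $\bP^0$ in the distance $d$. The set of minimizers is closed. It is nonempty by compactness if $\eps>0$, and because $J_k(\bT)=0$ if $\eps=0$. So the choice is possible.

\emph{Ordering.} Repeatedly choose an unplaced entry $P$ of the selected list and a free slot $j$ for which $\|P-P_j^{k-1}\|$ is least, and set $P_j^k=P$. Ties go to the slot whose content has been unchanged the longest, and then to the smallest index.

The estimation law is
\begin{equation}\label{law}
\dot{\hat\Theta}_j=-\lambda(\hat\Theta_j-P_j^k),\quad t\in[\tau_k,\tau_{k+1}),\ j\in\mathbf S.
\end{equation}
In particular, $\hat\Theta_j(t)$ is a convex combination of $P_j^0,\dots,P_j^k$.

\head{Lemma 5} (a) If a matrix $\Theta$ is an entry of $\bP^k$ for all $k\ge k_0$, then one slot $j$ has $P_j^k=\Theta$ for all $k\ge k_0$.

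(b) Let $\bT$ be $\alpha$-separated, and let $d(\bP^k,\bT)\le\eta<\alpha/4$ for all $k\ge k_0$. Then one permutation $\pi$ satisfies $\|P^k_{\pi(i)}-\Theta_i\|\le\eta$ for all $i$ and all $k\ge k_0$.
\pf (a) Among the slots that hold $\Theta$ at step $k_0$, let $j$ be first in the tie order. At the next step, pairs at distance zero are served first, so the first copy of $\Theta$ to be placed goes to $j$. Slot $j$ then remains first among the slots that hold $\Theta$. Now use induction.

(b) Entries of two successive lists are at most $2\eta<\alpha/2$ apart if they approximate the same $\Theta_i$. Otherwise they are at least $\alpha-2\eta>\alpha/2$ apart. The ordering step therefore forms only pairs of the first kind. \done

\head{Remark 4} As in \cite{patel}, the estimate of a subsystem keeps improving while that subsystem is inactive. Here one memory serves all subsystems, and no datum is ever assigned to a subsystem.

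\head{Remark 5} The memory $\Sigma_k$ has $\binom{p+n+2M-1}{2M}$ entries, and $H$ has no more. Selection is a semialgebraic problem in $Mnp$ variables, solvable by a finite algorithm \cite{bpr}. Its size does not depend on $t$ or $K(t)$, but no running time polynomial in $M,n,m$ is claimed. The analysis treats selection and the reset tests as exact and instantaneous.

\section{STABILITY ANALYSIS}
\subsection{Noise-Free Data}
\head{Theorem 1} Let $\eps=0$, and apply \eqref{first}--\eqref{exact} and \eqref{second}--\eqref{law} to any record $(x,u)$ of \eqref{plant}.

(a) The estimates are bounded. If $\bT$ is $\alpha$-separated and $e_0\triangleq\|\hat\bT(0)-\bT\|<\alpha/8$, then $\|\hat\bT(t)-\bT\|\le2e_0$ for all $t\ge0$.

(b) Let $\Theta_i$ be determined at a finite $T$. This holds in particular if subsystem $i$ is $M$-IIE on $[0,T]$. Then, for every initial estimate, some slot $j$ has $P_j^k=\Theta_i$ whenever $\tau_k\ge T$, and for all $t\ge T+\Delta$
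\begin{equation}\label{exp}
\|\hat\Theta_j(t)-\Theta_i\|=e^{-\lambda(t-T-\Delta)}\|\hat\Theta_j(T+\Delta)-\Theta_i\| .
\end{equation}

(c) The following are equivalent:
\begin{enumerate}
\item $\Theta_i$ is determined at $\infty$;
\item $\Theta_i$ is determined at some finite time;
\item for every initial estimate, some $\hat\Theta_j(t)$ tends to $\Theta_i$.
\end{enumerate}
\pf By Lemma 1, $J_k(\bP)=0$ exactly when, for almost every $t<\tau_k$, some $j$ has $\dot x(t)=P_jz(t)$. The least such $j$ is a measurable function of $t$. Hence the zero set $\mathcal Z_k$ of $J_k$ is the set of lists that explain the data up to $\tau_k$. It contains $\bT$, and $J_k\ge0$, so $\mathcal Z_k$ is also the set of minimizers.

(a) Selection gives $d(\bP^k,\bP^0)\le d(\bT,\bP^0)\le e_0$, so $d(\bP^k,\bT)\le2e_0$. The targets are thus bounded, and so are their convex combinations. Under the additional hypothesis, apply Lemma 5(b) with $k_0=0$ and $\eta=2e_0$. The case $k=0$ forces $\pi$ to be the identity, and convexity gives the bound.

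(b) Suppose first that subsystem $i$ is $M$-IIE on $[0,T]$. If $\bP$ explains the data up to $T$, the integral in Lemma 4 vanishes, so some $P_j$ equals $\Theta_i$. Thus $\Theta_i$ is determined at $T$.

Whenever $\Theta_i$ is determined at $T$, it is an entry of $\bP^k\in\mathcal Z_k$ for all $\tau_k\ge T$. Lemma 5(a) keeps it in one slot. The segment containing any $t\ge T+\Delta$ starts after $T$, so \eqref{law} gives \eqref{exp}.

(c) The $\mathcal Z_k$ form a decreasing sequence of real algebraic sets. By the Hilbert basis theorem, the sequence is constant from some index $k_*\ge1$ on. A list that explains the data up to $\tau_{k_*}$ therefore explains them forever, so 1) implies 2). Part (b) shows that 2) implies 3).

If 1) fails, some list $\bP'$ without the entry $\Theta_i$ belongs to every $\mathcal Z_k$. Take $\hat\bT(0)=\bP'$. Selection always returns a permutation of $\bP'$, and ordering restores $\bP'$. Then $\hat\bT(t)\equiv\bP'$, so 3) fails. \done

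By Example 1, the order $M$ in (b) cannot be lowered. Partial knowledge of $\sigma$ does lower it.

\head{Corollary 1} Let $\eps=0$, let $\mathbf S$ be partitioned into known classes, and let the class of $\sigma(t)$ be measured. For a class with $r$ members, run the estimator with $r$ in place of $M$, and multiply the right side of \eqref{second} by the indicator of the class. Then every member $i$ that is $r$-IIE on $[0,T]$ satisfies \eqref{exp} for some slot $j$. In particular, if $\sigma$ is measured, then $\|\hat\Theta_i(t)-\Theta_i\|\le\|\hat\Theta_i(0)-\Theta_i\|$ for all $t$, and IIE of order one gives \eqref{exp} with $j=i$.
\pf Lemma 1 is unaffected. Lemma 4 and the proof of Theorem 1(b) apply with $r$ factors and with all integrals restricted to the active times of the class. For $r=1$, the zero set of $J_k$ is an affine subspace containing $\Theta_i$. The target is the orthogonal projection of $\hat\Theta_i(0)$ onto it, so it is no farther from $\Theta_i$ than $\hat\Theta_i(0)$ is. \done

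Thus the stability and exponential convergence of \cite[Theorem 1]{patel} are recovered for $r=1$, with an arbitrarily small extra delay $\Delta$. The rate $\lambda$ does not depend on the degree of excitation.

\subsection{Noisy Data}
\head{Assumption 2} The list $\bT$ is $\alpha$-separated for some $\alpha\in(0,2R]$, and every subsystem is $M$-IIE on $[0,T]$ with degree $\gamma$. The estimator does not know $\alpha$, $T$ or $\gamma$.

\head{Theorem 2} Let $0<\eps\le1$, let Assumptions 1 and 2 hold, and use the reset rule \eqref{door}. There is a permutation $\pi$ such that, for all $i\in\mathbf S$ and $t\ge T+\Delta$,
\begin{equation}\label{iss}
\|\hat\Theta_{\pi(i)}(t)-\Theta_i\|\le2Re^{-\lambda(t-T-\Delta)}+C_0\min\{1,\nu\eps\}.
\end{equation}
The constant $C_0$ depends only on $n,m,M,R,Z,\Delta,\beta,\alpha,\gamma$ and $T$.
\pf We compare $J_k$ with the ideal cost
\[
J_k^*(\bP)=\int_0^{\tau_k}e^{-\beta t}\psi_\bP(z,\varphi)\,dt,\qquad J_k^*(\bT)=0.
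\]

\textit{\textbf{Step 1}} (perturbation). Let $\psi$ be the partial derivative of $\psi_\bP$ with respect to one scalar coordinate of $\bP$. For $\bP\in\mathcal B$, Lemma 3 applies with $L\le C$. The integral $I(t)$ in that lemma then satisfies $|I(t)|\le C\nu\eps(1+t)$. The corresponding partial derivative of $J_k-J_k^*$ is
\[
\int_0^{\tau_k}e^{-\beta t}\dot I\,dt=e^{-\beta\tau_k}I(\tau_k)+\beta\int_0^{\tau_k}e^{-\beta t}I\,dt,
\]
which is at most $C\nu\eps$ in absolute value, uniformly in $k$. The set $\mathcal B$ is convex, and both costs are invariant under permutations. Hence, for $\bP\in\mathcal B$,
\begin{equation}\label{lip}
|(J_k^*-J_k)(\bP)-(J_k^*-J_k)(\bT)|\le C\nu\eps\,d(\bP,\bT).
\end{equation}

\textit{\textbf{Step 2}} (growth). Let $\bP\in\mathcal B$, so that $d(\bP,\bT)\le2R$. Assign each $P_j$ to a nearest $\Theta_i$. An entry not assigned to $\Theta_i$ is at least $\alpha/2$ away from it. If some $\Theta_i$ receives no entry, then $\prod_j\|\Theta_i-P_j\|\ge(\alpha/2)^M$. Otherwise the assignment is a bijection, and some $\Theta_i$ is at least $d(\bP,\bT)$ away from its partner. For that $i$ the product is at least $(\alpha/2)^{M-1}d(\bP,\bT)$. In both cases Lemma 4 gives, for $\tau_k\ge T$,
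\begin{equation}\label{grow}
J_k^*(\bP)\ge\mu\,d(\bP,\bT)^2,\quad \mu=\frac{\gamma e^{-\beta T}(\alpha/2)^{2M}}{4R^2}.
\end{equation}

\textit{\textbf{Step 3}} (conclusion). Since $J_k(\bP^k)\le J_k(\bT)$, inequalities \eqref{lip} and \eqref{grow} give
\[
\mu\,d(\bP^k,\bT)^2\le J_k^*(\bP^k)\le C\nu\eps\,d(\bP^k,\bT)
\]
for $\tau_k\ge T$. Thus $d(\bP^k,\bT)\le\eta\triangleq C\nu\eps/\mu$. The estimates stay in $\mathcal B$, so every error is at most $2R$. If $\eta<\alpha/4$, Lemma 5(b) and \eqref{law} bound the left side of \eqref{iss} by $2Re^{-\lambda(t-T-\Delta)}+\eta$. If $\eta\ge\alpha/4$, every error is at most $2R\le8R\eta/\alpha$, whatever the permutation. These bounds imply \eqref{iss}. \done

\subsection{Limits of Identification}
Both results of this subsection use the scalar two-mode plant
\begin{equation}\label{scalar}
\dot x=-x+b(t)u,\qquad b(t)\in\{a,-a\},\quad 1\le a\le2,
\end{equation}
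whose subsystems are $(-1,\pm a)$. For bounded $b$ and $S(t)=\int_0^tb$, integration by parts gives
\begin{equation}\label{parts}
\int_0^te^{s-t}b(s)\,ds=S(t)-\int_0^te^{s-t}S(s)\,ds .
\end{equation}

\head{Theorem 3} Let $n=m=1$, $M=2$, $R=3$, $Z=21$, $\alpha=2$, $T=1$ and $\gamma=300^{-4}/4$. Let $\nu\ge48$ and $0<\eps\le1$. For every identifier that uses $y$, $u$ and also $\sigma$, there are a plant, an input and a noise satisfying Assumptions 1 and 2 for which
\[
\limsup_{t\to\infty}d(\hat\bT(t),\bT)\ge\tfrac14\min\{1,\nu\eps\}.
\]
\pf Let $1/h$ be the largest even integer not exceeding $\nu-22$, so that $h\le2/\nu$. In \eqref{scalar}, take $u\equiv1$ and $x(0)=20$. Let $b$ start at $a$ and change sign every $h$ time units. Then $|x|\le20$, $|\dot x|\le22$ and $K(t)\le t/h$, so Assumption 1 holds.

On $[0,1]$ we have $x\ge20/e-2>5$, hence $\dot x\le-3$. Let $c=(c_1,c_2)$ be a unit vector. If $|c_1|\le1/50$, then $|c^\top z|>1/2$ throughout. Otherwise $c^\top z$ is monotone on $[0,1]$ with slope at least $3/50$ in magnitude, so $|c^\top z|<1/300$ for a time of at most $1/9$. Each subsystem is active for half of $[0,1]$, and $1/2-2/9>1/4$. So Assumption 2 holds.

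Compare $a=1$ with $a'=1+\min\{1,\nu\eps/2\}$. The primitive of the unit square wave lies in $[0,h]$. By \eqref{parts}, the two trajectories differ by at most $(a'-1)h\le\eps$ for all time. Hence the first plant with a suitable continuous noise produces the same $(y,u,\sigma)$ as the second plant without noise. The two lists are at distance $a'-1$, and the triangle inequality finishes the proof. \done

Thus, under Assumptions 1 and 2, hiding the switching signal does not change the worst-case order of the error in $\nu$ and $\eps$. The last result shows that a smooth filter cannot replace the event-triggered one in Theorem 1.

\head{Theorem 4} In \eqref{scalar}, let $x(0)=0$, and let $u=1$ on $[0,1)$ and $u=0$ afterwards. Consider any filter
\[
\dot\zeta=\mathcal F(t,\zeta,x,u),\qquad\zeta(0)=\zeta_0\in\R^{n_\zeta},
\]
where $\mathcal F$ is $C^1$ and the solution exists for all time for every continuous $x$. Then there is a nonempty open interval of values of $a$, and for each value a switching signal with finitely many switches, such that
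\begin{enumerate}
\item both subsystems are IIE of every order on $[0,1]$;
\item $(x(t),\zeta(t))$, $t\ge1$, is the same for all these $a$.
\end{enumerate}
Consequently, no function of $(t,\zeta,x,u)$ converges to the true list for more than one of these plants.
\pf Let $X$ be the Banach space of continuous functions on $[0,1]$ that vanish at $0$, with the supremum norm. By smooth dependence of solutions on parameters, $\Phi(x)=(x(1),\zeta(1))$ is a $C^1$ map on $X$. Let $X_a\subset X$ be the set of solutions of $\dot x=-x+b$ with $b$ measurable and $|b|\le a$. These sets are convex and symmetric, and $X_a+X_{a'}=X_{a+a'}$. Their union consists of the Lipschitz functions in $X$, so it is dense.

\textit{\textbf{Step 1}} (maximal rank). The largest rank of the derivative $\Phi'$ at points of $X_a$ is a bounded, nondecreasing, integer function of $a$. It therefore equals a constant $r$ on some interval $[a_0,a_1]\subset[1,2]$ with $a_0<a_1$. Choose $x^*\in X_{a_0}$ where the rank is $r$. By density, there are linear maps $\Lambda:\R^r\to X$, with Lipschitz functions as values, and $\Pi:\R^{n_\zeta+1}\to\R^r$ such that $\Pi\Phi'(x^*)\Lambda=I_r$. If $r=0$, both maps are zero.

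The implicit function theorem gives a $C^1$ map $\kappa$ from an open ball $U\subset X$ centred at $0$ to $\R^r$, with $\kappa(0)=0$ and
\begin{equation}\label{ift}
\Pi\Phi\big(x^*+h+\Lambda\kappa(h)\big)=\Pi\Phi(x^*),\qquad h\in U.
\end{equation}
For $U$ small enough, $\Pi\Phi'$ has rank $r$ at all these points.

Fix $a\in(a_0,a_1)$. Choose $\eta>0$ with $a_0+\eta<a$ and $a+2\eta\le a_1$. Choose a closed ball $\mathcal C\subset\R^r$ centred at $0$ with $\Lambda\mathcal C\subset X_\eta$. Shrink $U$ so that $\kappa(U)\subset\mathcal C$.

\textit{\textbf{Step 2}} (pulse-width modulation). For $c\in\mathcal C$, the trajectory $x^*+\Lambda c$ is produced by a signal $b_c$ with $|b_c|\le a_0+\eta<a$. Divide $[0,1]$ into $l$ equal intervals. On each, replace $b_c$ by $a$ followed by $-a$, with the same integral. Both values occur on every interval. Call the resulting trajectory $x_c$, and put $h_c=x_c-x^*-\Lambda c$.

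The switching instants depend continuously on $c$, and hence so does $h_c$. The primitives of the two signals differ by at most $2a/l$, so $\sup|h_c|\le4a/l$ by \eqref{parts}. Take $l$ so large that $h_c\in U$ for all $c\in\mathcal C$. By Brouwer's theorem, some $c\in\mathcal C$ satisfies $c=\kappa(h_c)$.

\textit{\textbf{Step 3}} (exact matching). For this $c$ and $\theta\in[0,1]$, put
\begin{align*}
\xi(\theta)&=x^*+\theta h_c+\Lambda\kappa(\theta h_c)\\
&=(1-\theta)x^*+\theta x_c+\Lambda\big(\kappa(\theta h_c)-\theta c\big).
\end{align*}
This $C^1$ path joins $x^*$ to $x_c$ inside $X_{a+2\eta}\subset X_{a_1}$. Along it, $\Phi'$ has rank at most $r$ and $\Pi\Phi'$ has rank $r$, so their kernels coincide. By \eqref{ift}, $\Pi\Phi$ is constant along the path. Hence $\Phi$ is constant too, and $\Phi(x_c)=\Phi(x^*)$.

The value $\Phi(x^*)$ does not depend on $a$. For $t\ge1$ hold the switching signal constant. Every plant then obeys $\dot x=-x$, which proves 2). Finally, $|x_c|<a$ on $[0,1]$, so $x_c$ is strictly monotone on each activation there. A nonzero linear form in $z=(x_c,1)$ vanishes at most once per activation, and Remark 1 gives 1). \done

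\section{CONCLUSION}
A two-layer filter that chooses its own reset instants identifies a switched affine system with fixed memory, without the switching signal, the state derivative or a dwell time. For noise-free data it converges exponentially to every subsystem that the data determine, and $M$ is the least order of IIE that guarantees this. Under Assumptions 1 and 2, its ultimate error under bounded noise has the optimal worst-case order $\nu\eps$. Smooth finite-dimensional filters cannot match the noise-free guarantee. Cheaper selection steps and output measurements are left for future work.

\end{document}
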